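# A Short Convergence Proof for the Hybrid Extragradient Method, with a Correction of Its Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that Anh's hybrid extragradient method converges strongly to the nearest common solution of a pseudomonotone, Lipschitz-type equilibrium problem and a nonexpansive fixed point problem, provided that the bifunction is either weakly upper semicontinuous in its first variable or monotone. The original statement has no such proviso, and an example in the plane shows that it is false as printed. Under the printed hypotheses alone, we prove that the conclusion holds if and only if one weak cluster point of the iterates solves the equilibrium problem.

2010 Mathematics Subject Classification: 65K10, 65K15, 90C25, 90C33

Keywords and phrases: Equilibrium problems, pseudomonotone bifunction, nonexpansive mapping, hybrid extragradient method, strong convergence, counterexample.

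## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $T:C\to H$ is a nonexpansive mapping with fixed point set $\mathrm{Fix}(T)$. The equilibrium problem for $f:C\times C\to\mathbb R$ reads

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge 0\quad\forall y\in C. \qquad EP(f,C)$$

We write $\mathrm{Sol}(f,C)$ for its solution set and put $\Omega=\mathrm{Sol}(f,C)\cap\mathrm{Fix}(T)$. The choice $f(x,y)=\langle F(x),y-x\rangle$, with $F:C\to H$, gives a variational inequality, whose solution set is written $\mathrm{Sol}(F,C)$.

Korpelevich's extragradient method [8] was carried over to equilibrium problems by Quoc, Muu and Nguyen [14]. Hybrid projection steps, which enforce strong convergence, go back to Haugazeau [6]; see also [2, 12]. Nadezhkina and Takahashi [11] combined the two devices for monotone variational inequalities. Anh [1] extended their scheme to pseudomonotone bifunctions. His Theorem 3.1 asserts that, under conditions (i)–(iv) below, the iterates converge strongly to the projection of the starting point onto $\Omega$.

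The proof in [1] passes to a weak limit inside $f$, although (i)–(iv) contain no weak continuity assumption. The closest later treatments, by Hieu, Muu and P. K. Anh [7] and by Dinh and Kim [5], assume that $f$ is jointly weakly continuous. All three proofs follow one plan. Subgradients and normal cones give a distance estimate at solutions. A second inequality, in which both arguments of $f$ vary, identifies the weak cluster points. Finally, all cluster points are shown to equal the projection, and norm convergence follows from the Kadec–Klee property or a lemma of [9].

In this paper we shorten that plan in two ways.

- One estimate, obtained by adding the strong convexity inequalities of the two subproblems, holds at every point of $C$. It replaces both inequalities above and needs no subdifferential calculus. Only one argument of $f$ varies in it, so joint continuity is unnecessary.
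- The inequality defining the hybrid step, evaluated at a single cluster point, gives norm convergence of the whole sequence and identifies the limit. We need neither the Kadec–Klee property nor a proof that $\Omega$ is closed and convex.

The resulting Theorem 3.1 keeps the algorithm, parameter ranges and conclusion of [1]. It covers bifunctions that are weakly upper semicontinuous in the first variable, hence all jointly weakly continuous ones. It also covers monotone bifunctions with no added continuity. We do not prove the printed statement of [1], because Example 3.1 refutes it.

The tools are classical. Lemma 2.1 is the three-point inequality (see [4]), and keeping the test point free is the usual practice for Nemirovski's prox-method [13]. Lemma 3.2 condenses the standard hybrid argument [1, 12], and the convergence step is a variant of the weak-to-strong principle of Bauschke and Combettes [2]. We also use the short arguments behind Browder's demiclosedness principle [3] and Minty's lemma [10]. All of these are proved below in the form needed.

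## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, and $\mathrm{Pr}_K(x)$ for the unique point of $K$ nearest to $x$. If $K$ is nonempty, closed and convex, this point exists and satisfies

$$\langle \mathrm{Pr}_K(x)-w,\;x-\mathrm{Pr}_K(x)\rangle\ge0\quad\forall w\in K. \tag{2.1}$$

**Definition 2.1.** *The bifunction $f$ is called*

1. *monotone if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;*
2. *pseudomonotone if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$;*
3. *Lipschitz-type continuous with constants $c_1,c_2>0$ if*
$$f(x,y)+f(y,z)-f(x,z)\ge-c_1\|x-y\|^2-c_2\|y-z\|^2\quad\forall x,y,z\in C.$$

The hypotheses of [1] are the following:

(i) $f$ is pseudomonotone;

(ii) $f$ is Lipschitz-type continuous with constants $c_1,c_2$;

(iii) $f(x,\cdot)$ is convex and subdifferentiable on $C$ for every $x\in C$;

(iv) $\Omega\neq\emptyset$.

Taking $x=y=z$ in (ii) gives $f(x,x)\ge0$, so $f(x,x)=0$ by (i). By (iii), $f(x,\cdot)$ has at each point of $C$ a continuous affine minorant that is exact there. It is therefore weakly lower semicontinuous, and each strongly convex problem below has exactly one solution.

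**Algorithm 2.1** ([1]). Take $x^0\in C$, $\{\lambda_n\}\subset[a,b]$ and $\{\alpha_n\}\subset[0,c]$, where $0<a\le b<\min\{\frac1{2c_1},\frac1{2c_2}\}$ and $c<1$. For $n=0,1,\dots$ perform two steps.

*Step 1.* Compute

$$\begin{cases}
y^n=\operatorname{argmin}\{\lambda_nf(x^n,y)+\frac12\|y-x^n\|^2:\ y\in C\},\\
t^n=\operatorname{argmin}\{\lambda_nf(y^n,t)+\frac12\|t-x^n\|^2:\ t\in C\},\\
z^n=\alpha_nx^n+(1-\alpha_n)T(t^n).
\end{cases}$$

*Step 2.* Put $x^{n+1}=\mathrm{Pr}_{P_n\cap Q_n}(x^0)$, where

$$P_n=\{w\in C:\|z^n-w\|\le\|x^n-w\|\},\qquad Q_n=\{w\in C:\langle x^n-w,x^0-x^n\rangle\ge0\}.$$

Each of $P_n$ and $Q_n$ is cut from $C$ by an affine inequality, so both are closed and convex.

**Lemma 2.1.** *Let $g:C\to\mathbb R$ be convex, let $x\in H$, and let $u$ minimize $\Phi=g+\|\cdot-x\|^2$ over $C$. Then $\Phi(u)+\|u-w\|^2\le\Phi(w)$ for all $w\in C$.*

*Proof.* For $0<\theta<1$,

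$$\Phi(u)\le\Phi((1-\theta)u+\theta w)\le(1-\theta)\Phi(u)+\theta\Phi(w)-\theta(1-\theta)\|u-w\|^2.$$

Subtract $\Phi(u)$, divide by $\theta$ and let $\theta\to0$. ∎

## 3. Main results

Both lemmas of this section assume only (i)–(iv). Put

$$\delta=1-2b\max\{c_1,c_2\}>0,\qquad e_n=\|x^n-y^n\|^2+\|y^n-t^n\|^2,\qquad d_n=\|x^n-x^0\|.$$

**Lemma 3.1.** *Given $x^n\in C$, the points of Step 1 satisfy*

$$\|t^n-w\|^2+\delta e_n\le\|x^n-w\|^2+2\lambda_nf(y^n,w)\quad\forall w\in C. \tag{3.1}$$

*Proof.* Lemma 2.1, applied to the two subproblems, gives

$$\begin{aligned}
2\lambda_nf(x^n,y^n)+\|y^n-x^n\|^2+\|y^n-t^n\|^2&\le2\lambda_nf(x^n,t^n)+\|t^n-x^n\|^2,\\
2\lambda_nf(y^n,t^n)+\|t^n-x^n\|^2+\|t^n-w\|^2&\le2\lambda_nf(y^n,w)+\|w-x^n\|^2.
\end{aligned}$$

Add these, and note that $2\lambda_n[f(x^n,y^n)+f(y^n,t^n)-f(x^n,t^n)]\ge-(1-\delta)e_n$ by (ii). ∎

**Lemma 3.2.** *Algorithm 2.1 is well defined, and:*

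(a) *$\{d_n\}$ is nondecreasing with a finite limit $d$, and $\|x^n-p\|^2\le\|p-x^0\|^2-d_n^2$ for all $p\in\Omega$ and $n\ge0$;*

(b) *the distances from $x^n$ to $y^n$, $t^n$, $z^n$ and $T(t^n)$ tend to $0$.*

*Proof.* Let $p\in\Omega$. Then $f(y^n,p)\le0$ by (i), and $\|T(t^n)-p\|\le\|t^n-p\|$. So (3.1) yields

$$\|T(t^n)-p\|^2+\delta e_n\le\|x^n-p\|^2. \tag{3.2}$$

By convexity of the norm, $p\in P_n$. Also $Q_0=C$, and $P_n\cap Q_n\subseteq Q_{n+1}$ by (2.1). By induction, $p\in P_n\cap Q_n$ and $x^{n+1}$ is defined for every $n$.

Expanding the square shows that the inequality defining $Q_n$ is the same as

$$\|x^n-w\|^2\le\|w-x^0\|^2-d_n^2.$$

Taking $w=p$ and $w=x^{n+1}$ proves (a), and gives $\|x^{n+1}-x^n\|^2\le d_{n+1}^2-d_n^2\to0$. Since $x^{n+1}\in P_n$,

$$(1-c)\|T(t^n)-x^n\|\le\|z^n-x^n\|\le2\|x^{n+1}-x^n\|\to0.$$

As $\{x^n\}$ is bounded, (3.2) now forces $e_n\to0$. This proves (b). ∎

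**Theorem 3.1.** *Let (i)–(iv) hold and let $T$ be nonexpansive. The sequences $\{x^n\}$, $\{y^n\}$, $\{z^n\}$, $\{t^n\}$ of Algorithm 2.1 converge strongly to $\mathrm{Pr}_\Omega(x^0)$ if and only if some weak cluster point of $\{x^n\}$ lies in $\mathrm{Sol}(f,C)$. This is always the case under either of the following conditions:*

(A) *$f(\cdot,w)$ is weakly sequentially upper semicontinuous on $C$ for every $w\in C$;*

(B) *$f$ is monotone.*

*Proof.* Necessity is clear. For sufficiency, let $x^{n_j}\rightharpoonup\bar x\in\mathrm{Sol}(f,C)$ and put $v=\bar x-T(\bar x)$. By Lemma 3.2(b), $t^{n_j}\rightharpoonup\bar x$ and $\|t^n-T(t^n)\|\to0$. Hence $\|t^n-T(\bar x)\|\le\|t^n-\bar x\|+o(1)$, and since $\{t^n\}$ is bounded,

$$\|v\|^2+2\langle t^n-\bar x,v\rangle=\|t^n-T(\bar x)\|^2-\|t^n-\bar x\|^2\le o(1).$$

Along $n_j$ this gives $v=0$, so $\bar x\in\Omega$. Weak lower semicontinuity of the norm gives $\|\bar x-x^0\|\le d$. Lemma 3.2(a) with $p=\bar x$ then shows, for the whole sequence, that

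$$\|x^n-\bar x\|^2\le d^2-d_n^2\to0.$$

Letting $n\to\infty$ in Lemma 3.2(a) gives $\|\bar x-x^0\|^2+\|\bar x-p\|^2\le\|p-x^0\|^2$ for all $p\in\Omega$. Thus $\bar x$ is the unique point of $\Omega$ nearest to $x^0$. The other three sequences have the same limit by Lemma 3.2(b).

It remains to treat (A) and (B). The bounded sequence $\{x^n\}$ has a subsequence $x^{n_j}\rightharpoonup\bar x\in C$, and then $y^{n_j}\rightharpoonup\bar x$. Since $\|t^n-x^n\|\to0$ and $\lambda_n\ge a$, (3.1) gives

$$\liminf_{n\to\infty}f(y^n,w)\ge0\quad\forall w\in C. \tag{3.3}$$

Under (A), it follows at once that $\bar x\in\mathrm{Sol}(f,C)$.

Under (B), we have $f(w,y^n)\le-f(y^n,w)$. So (3.3) and the weak lower semicontinuity of $f(w,\cdot)$ give $f(w,\bar x)\le0$ for all $w\in C$. Apply this to $w_\theta=\bar x+\theta(w-\bar x)$ with $0<\theta<1$. Convexity and (ii) yield

$$\theta f(\bar x,w)\ge f(\bar x,w_\theta)\ge f(\bar x,w_\theta)+f(w_\theta,\bar x)\ge-(c_1+c_2)\theta^2\|w-\bar x\|^2.$$

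Dividing by $\theta$ and letting $\theta\to0$, we again obtain $\bar x\in\mathrm{Sol}(f,C)$. ∎

**Remark 3.1.** By (3.3), condition (A) can be weakened to the following: if $u^j\rightharpoonup u$ in $C$ and $\limsup_jf(u^j,w)\ge0$ for all $w\in C$, then $u\in\mathrm{Sol}(f,C)$. This is condition (A3) of [15], where it is credited to Khatibzadeh and Mohebbi.

The next example plays no part in the convergence proof. It shows that (i)–(iv) alone do not imply the conclusion, even in $\mathbb R^2$.

**Example 3.1.** Let $C=[0,1]\times\mathbb R$ and $T(s,r)=(s,0)$. For $s>0$ put $m(s,u)=\min\{1,u/s\}$. Define $f((s,r),(u,q))=\varphi(s,u)$, where

$$\varphi(0,u)=-u,\qquad \varphi(s,u)=s^3(s-u)+1-m(s,u)\quad(s>0).$$

*Then (i)–(iv) hold with $c_1=c_2=\frac32$ and $\Omega=\{(1,0)\}$. However, for $x^0=(0,1)$, $\lambda_n=\lambda=\frac18$ and any admissible $\{\alpha_n\}$, the iterates $x^n$ converge to $(0,0)$.*

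*Proof. The hypotheses.* The number $\varphi(s,u)$ is positive, zero or negative exactly when $s-u$ is. This gives (i) and $\mathrm{Sol}(f,C)=\{1\}\times\mathbb R$, so $\Omega=\{(1,0)\}$. Each $\varphi(s,\cdot)$ is a maximum of at most two affine functions, which gives (iii).

For (ii), let $D=\varphi(s,u)+\varphi(u,v)-\varphi(s,v)$ with $s,u,v\in[0,1]$.

- If $s,u>0$, then $m(s,v)\ge m(s,u)m(u,v)\ge m(s,u)+m(u,v)-1$. Hence
$$D\ge(u^3-s^3)(u-v)\ge-\tfrac32(s-u)^2-\tfrac32(u-v)^2.$$
- If $s=0<u$, then $D=\max\{0,u-v\}/u-(1-u^3)(u-v)\ge0$.
- If $u=0<s$, then $D=m(s,v)-(1-s^3)v\ge0$.
- If $s=u=0$, then $D=0$.

*The iterates.* Write $x^n=(s_n,r_n)$. Since $f$ ignores second coordinates, $y^n=(\eta_n,r_n)$ and $t^n=(\tau_n,r_n)$ for some $\eta_n,\tau_n\in[0,1]$. We prove by induction that

$$(0,0)\in Q_n,\qquad\text{and}\qquad s_n>0\ \text{ if } n\ge1. \tag{3.4}$$

This is clear for $n=0$. Assuming it for $n$, we first check that

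$$s_n<\tau_n\le\|x^n\|. \tag{3.5}$$

For $n=0$ we have $\eta_0=\lambda$. At $u=\lambda$, the function $\frac12u^2+\lambda\varphi(\lambda,u)$ has one-sided derivatives $\lambda-\lambda^4-1<0$ and $\lambda-\lambda^4>0$. So $\tau_0=\lambda$, and (3.5) holds.

For $n\ge1$, the inclusion in (3.4) says that $s_n^2\le r_n-r_n^2$. Thus $s_n\le\frac12$ and $s_n^2\le r_n$. For $s>0$, the function $\varphi(s,\cdot)$ has slope $-s^3$ to the right of $s$. The two convex subproblems are therefore solved by the stationary points

$$\eta_n=s_n+\tfrac18s_n^3,\qquad \tau_n=s_n+\tfrac18\eta_n^3,$$

which satisfy $s_n<\eta_n<\tau_n<1$. From $\eta_n\le\frac{33}{32}s_n$ we get $\tau_n\le s_n+\frac14s_n^3$. Hence $\tau_n^2\le s_n^2+s_n^4\le s_n^2+r_n^2$, and (3.5) holds again.

Since $\|T(t^n)\|=\tau_n$, (3.5) gives $\|z^n\|\le\|x^n\|$. So $(0,0)\in P_n\cap Q_n\subseteq Q_{n+1}$.

Suppose that $s_{n+1}=0$. The Karush–Kuhn–Tucker conditions for projection onto the polyhedron $P_n\cap Q_n$ give

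$$x^{n+1}-x^0=\beta(z^n-x^n)+\gamma(x^n-x^0)+\mu(1,0),\qquad\beta,\gamma,\mu\ge0.$$

The left side has first coordinate $0$. By (3.4) and (3.5), each of the three vectors on the right either is zero or has a positive first coordinate. Hence $x^{n+1}=x^0$. This is impossible: $x^0\notin P_0$ because $z^0\ne x^0$, and $x^0\notin Q_n$ for $n\ge1$ because $x^n\ne x^0$. So $s_{n+1}>0$, and the induction is complete.

Finally, $s_n^2\le r_n\le\|T(t^n)-x^n\|\to0$ by Lemma 3.2(b). Thus $x^n\to(0,0)\notin\Omega$. ∎

## 4. Applications

Both applications in [1] follow from case (B) of Theorem 3.1, so they need no weak continuity assumption.

**Theorem 4.1** (Nadezhkina and Takahashi [11]). *Let $F:C\to H$ be monotone and $L$-Lipschitz, let $T:C\to C$ be nonexpansive, and suppose that $\Omega=\mathrm{Sol}(F,C)\cap\mathrm{Fix}(T)\ne\emptyset$. Run Algorithm 2.1 with $0<a\le b<1/L$ and*

$$y^n=\mathrm{Pr}_C(x^n-\lambda_nF(x^n)),\qquad t^n=\mathrm{Pr}_C(x^n-\lambda_nF(y^n)).$$

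*Then all four sequences converge strongly to $\mathrm{Pr}_\Omega(x^0)$.*

*Proof.* The bifunction $f(x,y)=\langle F(x),y-x\rangle$ is monotone, and it is continuous and affine in $y$. It satisfies (ii) with $c_1=c_2=L/2$, because

$$f(x,y)+f(y,z)-f(x,z)=\langle F(x)-F(y),y-z\rangle\ge-L\|x-y\|\,\|y-z\|.$$

Completing the square turns the subproblems of Step 1 into the stated projections. Now apply Theorem 3.1. ∎

**Theorem 4.2** (Nakajo and Takahashi [12]). *Let $T:C\to C$ be nonexpansive with $\mathrm{Fix}(T)\neq\emptyset$, let $x^0\in C$, and let $\{\alpha_n\}\subset[0,c]$ with $c<1$. Put $z^n=\alpha_nx^n+(1-\alpha_n)T(x^n)$ and define $x^{n+1}$ by Step 2. Then $\{x^n\}$ and $\{z^n\}$ converge strongly to $\mathrm{Pr}_{\mathrm{Fix}(T)}(x^0)$.*

*Proof.* Take $F=0$ in Theorem 4.1. ∎
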